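# How Many Features Can a Deep Network Make Linearly Accessible?

Claude

*Autonomous unpublished manuscript*

## Abstract

Garg, Kleinberg and Peng (2026) showed that about $k^2\log m$ neurons are needed to represent $m$ features linearly so that linear probes recover every $k$-sparse input. We ask whether this quadratic cost persists when the representation is computed by a neural network and every neuron of that network is counted. The answer depends on depth.

For every $\eta>0$, a constant-depth network of $O((k\log m)^{1+\eta})$ ReLU and threshold neurons makes all features linearly accessible on all $k$-sparse inputs. This nearly matches the $\Omega(k\log(m/k))$ neurons that any representation requires. With ReLU neurons alone, $O(k^{1+\eta}\log^6 m)$ suffice, and the representation is linear up to a small correction. In contrast, a single layer with arbitrary activation functions and polynomially scaled weights needs $k^2\log m$ neurons, up to logarithmic factors in its size. At sparsity $k=d^{0.9}$, for example, $d$ neurons store $O(d\log^2 d)$ features in one layer and $\exp(d^{0.09})$ features in a constant number of layers.

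The upper bounds combine expander-based sparse recovery with a continuous routing network. The lower bound converts any one-layer representation into a linear one.

## 1 Introduction

The linear representation hypothesis (LRH) holds that a language model stores features as directions in activation space. It is usually paired with *superposition*, the claim that features far outnumber neurons (Elhage et al., 2022).

Garg, Kleinberg and Peng (2026), henceforth GKP, split the hypothesis into two parts. Activations may depend linearly on features (*representation*), and features may be readable by linear probes (*accessibility*). When at most $k$ of $m$ features are active, the first part costs about $k\log(m/k)$ neurons, by compressed sensing. The two together cost about $k^2\log m$. So superposition with worst-case guarantees ends once roughly $\sqrt d$ features are active among $d$ neurons.

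Activations, however, are produced by non-linear layers. GKP close by asking whether earlier layers could arrange features non-linearly while keeping them accessible, what two-layer decoders can do, and how several layers might cooperate. They also point out that a layer has only as many probes as neurons, so it cannot examine each feature in turn. These issues meet in one question.

> (\*) If a network has $d$ neurons in total, how many features can it make linearly accessible?

We show that one non-linear layer gains essentially nothing over a linear representation. A constant number of layers recovers essentially the whole capacity of compressed sensing.

### 1.1 Mathematical Framework

**Inputs.** Let $m\ge2$ and $1\le k\le m$. An *input* is a vector $z\in[-1,1]^m$ with at most $k$ non-zero entries. We fix an error tolerance $\epsilon\in(0,1/2)$.

**Networks.** A *neuron* applies an activation function to an affine function of the previous layer. The first layer reads $z$. ReLU neurons use $\max(x,0)$, and *threshold* neurons use $\mathbf 1[x\ge0]$. The *depth* is the number of layers, and the *size* $d$ is the total number of neurons. The *representation* $f(z)$ is the last layer, or an affine image of it.

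**Storing features.** A network *stores $m$ features at sparsity $k$* if there are affine probes $g_1,\dots,g_m$ such that
$$|g_i(f(z))-z_i|<\epsilon\qquad\text{for every input } z \text{ and every } i .$$
One layer with the identity activation gives the setting of GKP. As in their work, the first weight matrix and the probes have one vector per feature. Everything in between has at most $d^2$ weights.

**Scale.** A one-layer network and its probes have *scale* $M\ge1$ if non-zero first-layer weights have magnitude in $[1/M,M]$, activations on inputs are bounded by $M$, and probe coefficients are bounded by $M$. Our lower bound depends on $M$ only through $\log M$.

### 1.2 Results

**Past Results: Representations and Decoders.** For linear representations, GKP prove that $O_\epsilon(k^2\log m)$ neurons suffice and that $\Omega_\epsilon(\frac{k^2}{\log k}\log\frac mk)$ are needed when $m>5k^3/\epsilon^2$. Later work studies probabilistic guarantees in place of worst-case ones (Ivanitskiy et al., 2026; Vompa, 2026).

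Every representation, linear or not, needs
$$d=\Omega_\epsilon(k\log(m/k)).\tag{1}$$
Indeed, the probe outputs on the $\binom mk$ binary inputs of weight $k$ lie in an affine space of dimension at most $d$. Their pairwise $\ell_\infty$ distances lie in $(1-2\epsilon,1+2\epsilon)$, so the usual volume argument gives (1).

For binary features, the one-probe data structure of Buhrman et al. (2002) can be read as a non-linear representation with linear probes in dimension $O_\epsilon(k\log m)$. Li et al. (2026) study unrestricted encodings with threshold readouts. These results count only the dimension of the final representation.

Standard neural decoders use many more neurons than this. Unrolled thresholding has a neuron for each feature (Gregor and LeCun, 2010). The two-hidden-layer decoder of Bamberger et al. (2023) comes with no width bound. The multi-layer constructions of Hänni et al. (2024) and Adler and Shavit (2024), which emulate general sparse circuits, have width polynomial in $m$.

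**Our Results: The Role of Depth.** In the next two theorems, the depth and all implicit constants depend only on $\eta$ and $\epsilon$. All weights are bounded by $(k\log 2m)^{O(1)}$ up to a constant factor.

**Theorem 1 (Upper Bound, ReLU).** *For every $\eta>0$, a constant-depth ReLU network of size*
$$d=O(k^{1+\eta}\log^6m)$$
*stores $m$ features at sparsity $k$.*

*Moreover, the network reads $z$ only through a linear representation $Az$ whose columns $a_i$ have exactly $s$ non-zero entries, all $\pm1$. The probe vectors are $a_i/s$. For some constant $c>0$, every input satisfies*
$$\|f(z)-Az\|_1=O(sk^{1-c}),\qquad\text{while}\qquad\|Az\|_1\ge s\|z\|_1/2 .$$

So when the active features have total magnitude $\Omega(k)$, the network changes only a vanishing fraction of a linear representation.

**Theorem 2 (Upper Bound, Nearly Optimal Size).** *For every $\eta>0$, a constant-depth network of ReLU and threshold neurons of size*
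$$d=O\big((k\log m)^{1+\eta}\big)$$
*stores $m$ features at sparsity $k$. If inputs are restricted to $\{0,1\}^m$, ReLU neurons alone suffice.*

By (1), this is optimal up to the $\eta$ in the exponent whenever $m\ge2k$. For $k=\log m$, it replaces roughly $k^3$ neurons by $k^{2+2\eta}$.

**Theorem 3 (Lower Bound).** *Suppose one layer of $d$ neurons, with arbitrary Borel activation functions and scale $M$, stores $m$ features at sparsity $k$. Let $\ell=\log(2dkM)$. Then there are matrices $A,B$ with $O_\epsilon(d\ell^2)$ rows and $m$ columns such that every entry of $B^TA-I$ has magnitude $O_\epsilon(\ell/k)$. Consequently,*
$$d=\Omega_\epsilon\Big(\min\Big\{\frac m{\ell^2},\frac{k^2}{\ell^4}\Big\}\Big),\qquad\text{and}\qquad d=\Omega_\epsilon\Big(\frac{k^2\log m}{\ell^5}\Big)\ \text{ if } m\ge k^2 .$$

This also bounds the hidden width of a two-layer decoder applied to a linear representation of any dimension, since the first two linear maps compose. Substituting into the three theorems and (1) answers (\*).

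**Corollary 4.** *Fix $0<\alpha'<\alpha<1/2$, let $d$ be large, and let $k=\lceil d^{1-\alpha}\rceil$. With $d$ neurons at sparsity $k$:*

1. *one layer of polynomial scale stores at most $O(d\log^2d)$ features;*
2. *a constant-depth ReLU network stores at least $\exp(d^{\alpha/7})$ features;*
3. *a constant-depth network of ReLU and threshold neurons stores at least $\exp(d^{\alpha'})$ features;*
4. *no network stores more than $\exp(O(d^\alpha))$ features.*

**Further results.** Section 5 shows that one more layer makes every product of $\kappa$ features accessible, using $O((k\log m)^{\kappa+\eta})$ neurons. The exponent of $k$ is again optimal up to $\eta$.

### 1.3 Intuition and Proof Techniques

**Upper bound sketch.** Hash each feature into one bucket in each of several tables, and let each bucket hold the weighted sum of short sign vectors that identify its features. The probe for a feature inspects only that feature's buckets. It fails when those buckets are crowded. If each bucket held just one sign vector of bounded weight, interference would be small however large $k$ is.

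The network therefore keeps one feature per bucket. It subtracts what it kept from the original representation and repeats on the remainder. Each round shrinks the remainder by a polynomial factor, so a constant number of rounds suffice. This iteration adapts the sparse recovery algorithm of Cheraghchi and Indyk (2017).

The difficult step is the subtraction. About $k$ values must travel to about $k$ addresses that depend on the input, and the obvious circuit has $k^2$ neurons. Parallel algorithms would sort by address. But a ReLU network is continuous, so addresses must pass through meaningless values as features turn on and off. We encode each value as an interval and sort left and right endpoints separately. Meaningless addresses then give empty intervals and cause no error.

**Initial attempt at lower bound.** One would like to replace each neuron by its derivative and apply the bound of GKP. This fails because the interfering features can push a neuron far from where it was linearized. A rank argument on the activations alone cannot work either, since small non-linear representations exist.

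**Lower bound sketch.** We apply the layer to a random sparse input with a prescribed mean $\lambda$ and exponentially distributed amplitudes. Up to a tiny error, the distribution seen by one neuron depends on only $O(\ell^2)$ linear functions of $\lambda$. The expected probe outputs approximate $\lambda$, which ranges over a convex set. Duality then turns approximate recovery from these linear functions into linear recovery.

### 1.4 Contributions: Implications for the Linear Representation Hypothesis

The quadratic cost found by GKP depends on linear representation holding exactly. Theorem 1 keeps linear accessibility, uses the feature directions themselves as probes, and removes the cost with a small correction that a narrow network can compute. Thus a small non-linear component of an activation vector can be essential to the accuracy of linear probes. Theorem 3 shows that producing such a representation with few neurons requires depth.

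## 2 Upper Bound Proof

We prove Theorem 1 and develop tools that Section 4 reuses.

**Parameters.** Let $n=\lceil\log_2m\rceil$ and name features by vectors in $\mathbb F_2^n$. By adding unused features, we may assume that $m=2^n$ and that $P=kn$ exceeds any required constant. Fix a large integer $p$. Let $H$ be the least power of two with $H\ge P^{1/p}$, and set
$$\delta=H^{-1/(p+1)},\qquad\tau=\delta^{1/3},\qquad\gamma=P^{-3}.$$
Let $T$ be the least integer with $\tau^Tk\le\epsilon/4$, and let $K=2^Tk$.

Constants in $O(\cdot)$ may depend on $p$ and $\epsilon$. In particular $T=O(1)$. We write $X\lesssim Y$ if $X=O(H^{c}Y)$ for an *absolute* constant $c$. Taking $p$ large makes any such factor $O(P^\eta)$.

**Hashing.** Call maps $h_1,\dots,h_D$ *$(K,\delta)$-lossless* if
$$\sum_u|h_u(S)|\ge(1-\delta)D|S|\qquad\text{whenever } |S|\le K .$$

**Lemma 5.** *There is a $(K,\delta)$-lossless family of $\mathbb F_2$-linear maps on $\mathbb F_2^n$, into a space of size $q\lesssim k$, with $D\lesssim n$. We may take $D$ to be a power of $H$ with $D\ge2nH$.*

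*Proof.* We use Theorem 3.3 of Guruswami, Umans and Vadhan (2009). Let $E$ be irreducible of degree $n$ over $\mathbb F_Q$. For each $x\in\mathbb F_Q$, map a polynomial $\phi$ of degree less than $n$ to $\big((\phi^{h^i}\bmod E)(x)\big)_{0\le i<t}$. The theorem states that for $|S|\le h^t$, the images of $S$ under these $Q$ maps have total size at least $(Q-(n-1)(h-1)t)|S|$.

If $h$ and $Q$ are powers of two, the maps are $\mathbb F_2$-linear, as used by Cheraghchi and Indyk (2017). Take $t=\lceil\log_hK\rceil$ and $Q=hw$, where $w$ is the least power of two with $w\ge2n\log_2(2K)/\delta$. The family is then $(K,\delta/2)$-lossless.

Apply this first with $h=2$. We obtain $\lesssim n$ maps, each with $O(\log^2P)$ output bits. Apply it again to these outputs, now with $w=O(\delta^{-1}\log^3P)$ and $h=w^p$. The second family has $Q=w^{p+1}\lesssim1$ maps, into a space of size $Q^t\le QK^{1+1/p}\lesssim k$. All compositions together form a $(K,\delta)$-lossless family. Its size is a power of two, so repeating every map equally often gives the stated form of $D$. ∎

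We call $u\in[D]$ a *table*. Its *buckets* are the $q$ fibers of $h_u$, indexed by their *addresses* $0,\dots,q-1$. For a vector $r$ and a bucket $\beta$, let $r_\beta$ be the restriction of $r$ to $\beta$, and put $\nu_\beta(r)=\|r_\beta\|_1-\|r_\beta\|_\infty$. Every $K$-sparse $r$ satisfies the collision bound of Berinde et al. (2008):
$$\sum_\beta\nu_\beta(r)\le\delta D\|r\|_1.\tag{2}$$
To see this, note that $\sum_\beta\|r_\beta\|_1=D\|r\|_1$, while
$$\sum_\beta\|r_\beta\|_\infty=\int_0^\infty\sum_u|h_u(\{j:|r_j|>x\})|\,dx\ge(1-\delta)D\|r\|_1 .$$

**Elementary operations.** Affine maps between layers cost no neurons. At constant depth, carrying values forward costs a constant factor in size. Minima, absolute values, $[x]=\min(1,\max(0,x))$, and $\operatorname{clip}(x,c)=\max(-c,\min(x,c))$ each cost $O(1)$ ReLU neurons.

To multiply $x\in[-X,X]$ by $\sigma\in\{0,\pm1\}$, we use
$$\operatorname{clip}(x,X\sigma^+)-\operatorname{clip}(x,X\sigma^-),$$
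where $\sigma^\pm$ are the positive and negative parts. This expression is zero when $x=0$, for every real $\sigma$.

We also use standard *digit extraction*. Suppose $x\in[a,a+\frac12]$ for an integer $0\le a<H^g$, with $g=O(1)$. Then
$$[2(x-cH^{g-1})+1]=\mathbf 1[a\ge cH^{g-1}]\qquad(c=0,\dots,H).$$
Differences of these values give indicators for the leading base-$H$ digit of $a$. Subtracting that digit's contribution and repeating gives all digits, with $\lesssim1$ neurons in constant depth. Since $H$ is even, the last digit gives parity. Hence any $\mathbb F_2$-linear map on bits costs $\lesssim1$ neurons per output bit.

**Continuous routing.** The next lemma is the main tool. Its last step is classical monotone routing (Nassimi and Sahni, 1981).

**Lemma 6.** *Let $N,1/\zeta\le P^{O(1)}$. ReLU networks of constant depth, size $\lesssim N$ and weights $P^{O(1)}$ can perform each of the following tasks, with error at most $\zeta$ in every output.*

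*(a) Sort $N$ real numbers of magnitude $P^{O(1)}$.*

*(b) Given $v_l\in[0,1]$ and $x_l\in[0,N-1]$ for $0\le l<N$, where $x_l$ is an integer whenever $v_l>0$, compute $\sum_{l:\,x_l=a}v_l$ for all $a=0,\dots,N-1$.*

*Proof.* (a) Pad $N$ to a power of two. Columnsort (Leighton, 1985) sorts an $R\times S$ array with $S\mid R$ and $R\ge2(S-1)^2$ in four rounds. Each round sorts fixed disjoint groups of at most $R$ entries. We can choose powers of two with $RS=N$ and $R\le3N^{2/3}$. Recursing $O(1)$ times leaves $O(1)$ rounds with groups of size $O(H)$. Sorting is $1$-Lipschitz in $\ell_\infty$, so errors from different rounds add.

It remains to approximate the $i$-th largest entry $x^*$ of a group. Suppose we have computed an interval of known length that contains $x^*$. Rescale this interval to $[0,2H]$ and compute
$$\sum_{t=0}^{2H-1}\Big[\sum_l[x_l-t]-(i-1)\Big].$$
The $t$-th term is $1$ if $x^*\ge t+1$ and $0$ if $x^*\le t$. So the sum is within $1$ of $x^*$, and the interval shrinks by a factor $H$. Repeating $O(1)$ times gives the required accuracy with $O(H^2)$ neurons per output.

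(b) *Sorting the endpoints.* Let $(\alpha_l)$ and $(\omega_l)$ be the increasing rearrangements of $(x_l)$ and $(x_l+v_l/4)$. Then $\alpha_l\le\omega_l$. For every real $t$,
$$\#\{l:\alpha_l\le t<\omega_l\}=\#\{l:x_l\le t<x_l+v_l/4\},$$
because both sides count left endpoints up to $t$ minus right endpoints up to $t$.

The right side vanishes outside $\bigcup_{a\in\mathbb Z}[a,a+\frac14)$. Hence each non-empty $[\alpha_l,\omega_l)$ lies in $[x'_l,x'_l+\frac14)$ for an integer $x'_l$, and these integers are non-decreasing in $l$. Integrating over $[a,a+\frac14)$ shows that the values $4(\omega_l-\alpha_l)$ at addresses $x'_l$ have the same totals as the original data.

Use (a) to compute $\tilde\alpha_l,\tilde\omega_l$ with error $\zeta'=\min(\zeta,1)/(16N)$. Put $v'_l=4\operatorname{ReLU}(\tilde\omega_l-\tilde\alpha_l-2\zeta')$. This underestimates $4(\omega_l-\alpha_l)\le1$ by at most $16\zeta'$, so it suffices to route the $v'_l$ exactly.

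*Forming packets.* If $v'_l>0$, then $\tilde\alpha_l+\frac18\in[x'_l,x'_l+\frac12]$. Digit extraction therefore gives the digit indicators of $x'_l$ and of $\pi_l=x'_l+l$. The *packet* of $l$ consists of $v'_l$ and its products with all these indicators. If $v'_l=0$, the packet is the zero vector, whatever digit extraction returns.

*Routing.* Use $H^g$ nodes, where $g$ is least with $H^g\ge2N$. Packet $l$ starts at node $l$. It first moves to $\pi_l$ by changing one digit per step, from most to least significant. It then discards the indicators of $\pi_l$ and moves to $x'_l$, changing digits from least to most significant. Any two non-zero packets satisfy
$$|\pi_l-\pi_{l'}|=|l-l'|+|x'_l-x'_{l'}| .$$
If they meet in the first phase, then for some $e$ we have $|\pi_l-\pi_{l'}|<H^e$ and $l\equiv l'\pmod{H^e}$. Hence $l=l'$. If they meet in the second phase, then for some $e$ we have $|\pi_l-\pi_{l'}|<H^e$ and $x'_l\equiv x'_{l'}\pmod{H^e}$. Hence they have the same destination, and their sum is again a packet.

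So each node can simply add what it receives. Along the edge for digit value $c$, it sends the coordinatewise minimum of its packet and the packet's entry for that digit value. This is the whole packet on the correct edge and zero on the others. Each node uses $O(H^2)$ neurons. ∎

**The linear representation.** Let $\mu=\delta/(2D)$. Choose a list $G$ of $F=O(n/\mu^2)$ vectors in $\mathbb F_2^n$ such that the *fingerprints* $\chi(j)=((-1)^{\langle g,j\rangle})_{g\in G}$ satisfy
$$|\langle\chi(i),\chi(j)\rangle|\le\mu F\qquad(i\ne j).\tag{3}$$
We require entries $0,1,\dots,n$ of $G$ to be the zero vector and the standard basis. By Hoeffding's inequality and a union bound, appending $\lceil16n/\mu^2\rceil$ random vectors works with positive probability.

Give each bucket $F$ coordinates, and define
$$(Az)_\beta=\sum_{j\in\beta}z_j\chi(j).$$
Each column of $A$ has $s=DF$ non-zero entries. Every coordinate of $(Az)_\beta$ has magnitude at least $\|z_\beta\|_1-2\nu_\beta(z)$. So (2) gives $\|Az\|_1\ge(1-2\delta)s\|z\|_1\ge s\|z\|_1/2$.

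**One round.** Start with $r^0=z$. For $t=0,\dots,T$ we maintain the invariant
$$r^t\text{ is }2^tk\text{-sparse},\qquad\|r^t\|_\infty\le2^t,\qquad\|r^t\|_1\le\tau^tk.\tag{4}$$
The network never holds $r^t$ itself. It holds a vector $y$ with $\|y-Ar^t\|_\infty\le t\gamma/T\le\gamma$.

Fix $t<T$. Write $r=r^t$, $\rho=\tau^tk$ and $\theta=\delta\rho/(2^tk)$. Since $\rho>\epsilon/4$, we have $\theta\ge4\gamma$. Each bucket $\beta$, with coordinates $y_{\beta,0},y_{\beta,1},\dots$, performs three steps.

1. It computes $\sigma_e=\operatorname{clip}(y_{\beta,e}/\gamma,1)$ for $0\le e\le n$. It takes $|\sigma_e-\sigma_0|/2$ as bit $e$ of a name $j_\beta$, and computes $\chi(j_\beta)$ and all the addresses $h_u(j_\beta)$.
2. It computes a penalty $\Pi$. This is $\sum_{e=0}^n\operatorname{ReLU}(2-|y_{\beta,e}|/\gamma)$, plus the absolute difference between the address of $\beta$ and the address of $j_\beta$ in the same table.
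3. It computes $x=\langle\chi(j_\beta),y_\beta\rangle/F$ and
$$v_\beta=\operatorname{clip}\big(x-\operatorname{clip}(x,\theta),\ 2^t\operatorname{ReLU}(1-\Pi)\big).$$

If some $\sigma_e\notin\{\pm1\}$, the outputs of step 1 may be meaningless. In that case $\Pi\ge1$, so $v_\beta=0$. Thus whenever $v_\beta\ne0$, the name $j_\beta$ is a well-defined element of $\beta$. Terms with $v_\beta=0$ are read as zero below. Define
$$w^t=\frac1D\sum_\beta v_\beta e_{j_\beta},\qquad r^{t+1}=r-w^t,\qquad f^t_\beta=v_\beta\chi(j_\beta).$$

**Lemma 7.** *We have $\sum_\beta\|r_\beta-v_\beta e_{j_\beta}\|_1\le5\delta D\rho$, and $r^{t+1}$ satisfies (4).*

*Proof.* Write $\nu_\beta=\nu_\beta(r)$. Whenever $j_\beta$ is a well-defined element of $\beta$, (3) gives
$$|x-r_{j_\beta}|\le\mu\|r_\beta\|_1+\gamma.\tag{5}$$
If $r_\beta=0$, then $\Pi\ge1$ and the bucket contributes nothing. At most $2^tkD$ buckets remain, and they fall into two cases.

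Suppose $\|r_\beta\|_\infty\ge\nu_\beta+3\gamma$. Then the largest feature determines the sign of every $y_{\beta,e}$, and $|y_{\beta,e}|\ge2\gamma$. So $j_\beta$ is that feature and $\Pi=0$. Clipping to $[-2^t,2^t]$ cannot increase the distance to $r_{j_\beta}$. The bucket contributes at most $\nu_\beta+\mu\|r_\beta\|_1+\gamma+\theta$.

Otherwise $\|r_\beta\|_1\le2\nu_\beta+3\gamma$. Since $v_\beta$ lies between $0$ and $x$, (5) bounds the contribution by
$$\|r_\beta\|_1+\mu\|r_\beta\|_1+\gamma\le2\nu_\beta+\mu\|r_\beta\|_1+4\gamma .$$

By (2), the total is at most $D\big(2\delta\rho+\mu\rho+2^tk(\theta+4\gamma)\big)\le5\delta D\rho$. Since $r^{t+1}=\frac1D\sum_\beta(r_\beta-v_\beta e_{j_\beta})$, we get $\|r^{t+1}\|_1\le5\delta\rho\le\tau\rho$.

A feature lies in $D$ buckets, so $\|w^t\|_\infty\le2^t$. Finally, suppose $v_\beta\ne0$ but $r_{j_\beta}=0$. Then $|x|>\theta$, so (5) gives $\|r_\beta\|_1>\theta/(2\mu)$. There are at most $2\mu D\rho/\theta=2^tk$ such buckets. This gives the sparsity bound. ∎

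**Proof of Theorem 1.** To begin the next round, the network subtracts $Aw^t$ from $y$. Each bucket sends the $DF$ entries of $v_\beta a_{j_\beta}/D$ on the support of $a_{j_\beta}$ to their positions in $y$. We clip positions to the valid range. They are exact integers whenever $v_\beta\ne0$. We apply Lemma 6(b) to the positive and negative parts separately, after rescaling, with total error at most $\gamma/T$.

The number of values sent is $Dq\cdot DF\lesssim kn^5$, since $F\lesssim n^3$. The local steps cost $\lesssim Dq(F+D)$ neurons. So the whole network has constant depth and size $\lesssim kn^5$, which is $O(k^{1+\eta}n^6)$ for large $p$. All weights are $P^{O(1)}$.

The output is $f(z)=\sum_{t<T}f^t$. The probe for $i$ reads the $D$ buckets containing $i$. Those with $j_\beta=i$ contribute exactly $w^t_i$ in round $t$. By (3), the others contribute at most $\mu2^t$ in total. Since $\sum_tw^t=z-r^T$,
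$$\big|\langle a_i/s,f(z)\rangle-z_i\big|\le\|r^T\|_1+\mu2^T<\epsilon .$$

Lemma 7 also gives $\|f^0-Az\|_1\le5\delta sk$ and $\|f^t\|_1\le2s\tau^tk$. Therefore $\|f(z)-Az\|_1=O(\tau sk)=O(sk^{1-c})$, with $c=1/(3p(p+1))$. ∎

## 3 Lower Bound Proof

We prove Theorem 3. The notation here is independent of Section 2.

**Preliminary observations.** Write neuron $u$ as $\sigma_u(\langle w_u,z\rangle)$, absorbing its bias into $\sigma_u$. Clipping $\sigma_u$ to $[-M,M]$ changes nothing on inputs. The output $F_i(z)$ of probe $i$ is then defined on all of $\mathbb R^m$, and $|F_i|\le2dM^2$. Set
$$\Delta=\frac{1-2\epsilon}4,\qquad\omega=\frac{\Delta}{20dM^2},\qquad\theta=\frac{\Delta^2}{32\log(10k/(\Delta\omega))}.$$
Note that $1/\theta=O_\epsilon(\ell)$.

**Random inputs with a given mean.** Let
$$\Lambda=\{\lambda\in[0,1-\Delta]^m:\|\lambda\|_1\le\theta k\}.$$
For $\lambda\in\Lambda$, let $Z_\lambda$ be the sum of $k$ independent *draws*. A draw selects feature $j$ with probability $\lambda_j/(\theta k)$ and then equals $\theta\xi e_j$, where $\xi$ is exponential with mean $1$. With the remaining probability it equals zero. The vector $Z_\lambda$ is non-negative and $k$-sparse.

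**Lemma 8.** *With probability at least $1-\omega$, we have $\|Z_\lambda-\lambda\|_\infty\le\Delta$. In that case $Z_\lambda$ is an input.*

*Proof.* For $U\subseteq[m]$, write $\lambda(U)$ and $Z(U)$ for the sums over $U$. If $\lambda(U)\le1$ and $|x|\le\frac12$, then
$$\mathbb E\,e^{x(Z(U)-\lambda(U))/\theta}\le\exp\Big(\frac{\lambda(U)}\theta\cdot\frac{x^2}{1-x}\Big)\le e^{2x^2/\theta}.$$
Taking $x=\pm\Delta/8$ gives $\Pr[|Z(U)-\lambda(U)|>\Delta/2]\le2e^{-\Delta^2/(32\theta)}$.

Make each $j$ with $\lambda_j>\Delta/4$ a singleton. Group the other coordinates into sets of mass at most $\Delta/2$, all but one of mass at least $\Delta/4$. There are at most $5k/\Delta$ parts. By a union bound, with probability at least $1-\omega$ every part deviates by at most $\Delta/2$. This handles the singletons. In every other part, all $Z_j$ and $\lambda_j$ then lie in $[0,\Delta]$. ∎

**What one neuron sees.**

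**Lemma 9.** *There is a matrix $A$ with $O_\epsilon(d\ell^2)$ rows and the following property. If $\lambda,\lambda'\in\Lambda$ and $A\lambda=A\lambda'$, then for every $u$ the laws of $\langle w_u,Z_\lambda\rangle$ and $\langle w_u,Z_{\lambda'}\rangle$ are within total variation distance $\omega$.*

*Proof.* Consider a weight $w$ with $2^e\le|w|<2^{e+1}$. Let $J\ge1$ be geometric with success probability $2^e/|w|>\frac12$. A geometric sum of independent unit exponentials is exponential, so $w\xi$ has the same law as
$$\operatorname{sign}(w)\,2^e(\xi_1+\dots+\xi_J).$$
Generate each draw's contribution to neuron $u$ in this way. Let $Q=\lceil\log_2(k/\omega)\rceil$. Label the draw *null* if it selects no feature or selects a feature of weight zero. Otherwise label it $(\operatorname{sign}w,e,J)$ if $J\le Q$, and *overflow* if $J>Q$. There are $O(Q\log2M)=O_\epsilon(\ell^2)$ labels. Except for overflow, the label determines the conditional law of the contribution.

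Give $A$ one row for each neuron and non-null label. Its $j$-th entry is the probability of that label given that feature $j$ is selected. The unconditional label probabilities are then the entries of $A\lambda/(\theta k)$.

If $A\lambda=A\lambda'$, we can couple the two experiments at neuron $u$ to have identical labels. We can also give them identical contributions unless some draw overflows. That happens with probability at most $k2^{-Q}\le\omega$. ∎

**The kernel has no concentrated vectors.** Let $\mu=1/(\theta k)=O_\epsilon(\ell/k)$. We claim that
$$\|c\|_\infty\le\mu\|c\|_1\qquad\text{for all }c\in\ker A.\tag{6}$$
Otherwise, rescale a counterexample so that $c_i=\|c\|_\infty=1-\Delta$ for some $i$. Then $\|c\|_1\le\theta k$. Its positive and negative parts $c^+,c^-$ lie in $\Lambda$ and have the same image under $A$. Applying Lemma 9 to each neuron gives
$$|\mathbb EF_i(Z_{c^+})-\mathbb EF_i(Z_{c^-})|\le2dM^2\omega=\Delta/10 .$$

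On the other hand, Lemma 8 shows that $F_i(Z_{c^+})\ge1-2\Delta-\epsilon$ with probability at least $1-\omega$. Coordinate $i$ of $Z_{c^-}$ is always zero, so $F_i(Z_{c^-})\le\epsilon$ with probability at least $1-\omega$. The two expectations therefore differ by at least
$$1-2\Delta-2\epsilon-6dM^2\omega=1.7\Delta .$$
This contradiction proves (6).

**Recovering linear probes.** We now use the duality behind Smolyak's theorem on optimal linear recovery (see Traub et al., 1988). By (6), the functional $c\mapsto c_i$ has norm at most $\mu$ on $\ker A$ with the $\ell_1$ norm. By Hahn–Banach, it agrees on $\ker A$ with a vector $x_i$ satisfying $\|x_i\|_\infty\le\mu$. Then $e_i-x_i$ is orthogonal to $\ker A$, so it equals $A^Tb_i$ for some $b_i$. With these columns for $B$, the matrix $C=B^TA$ is entrywise within $\mu$ of the identity.

**Bounding the rank.** Suppose $\mu<1/4$. Then
$$\operatorname{rank}C\ge\frac{(\operatorname{tr}C)^2}{\|C\|_F^2}\ge\frac{(3m/4)^2}{2m+\mu^2m^2}=\Omega(\min\{m,\mu^{-2}\}).$$
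Since $\operatorname{rank}C=O_\epsilon(d\ell^2)$, this gives the first bound.

For the second we use, as GKP do, Theorem 9.3 of Alon (2003). It states that an $m\times m$ matrix with unit diagonal and off-diagonal magnitudes at most $\mu'\in(m^{-1/2},\frac12)$ has rank $\Omega\big(\frac{\log m}{\mu'^2\log(1/\mu')}\big)$. Normalize the rows of $C$ and take $\mu'=2\mu$. When $m\ge k^2$ we have $\mu'>1/k\ge m^{-1/2}$. So $\operatorname{rank}C=\Omega_\epsilon(k^2\log m/\ell^3)$, as required.

If $\mu\ge1/4$, then $k=O_\epsilon(\ell)$. The two bounds then follow from $d\ge1$ and from (1). ∎

**Remark 10.** For $M$-Lipschitz activations such as ReLU, no lower bound on non-zero weights is needed. Deleting weights smaller than $\Delta/(dkM^2)$ changes each probe by at most $\Delta$. Theorem 3 then applies with error $\epsilon+\Delta<1/2$.

## 4 Threshold neurons and the dependence on $m$

We prove Theorem 2. In Section 2, each of about $n$ tables carried the full $n$-bit name of a feature. We now spread a name across the tables and link its pieces by pointers, an idea from Gilbert et al. (2017) and Larsen et al. (2016). Short pieces create a new danger: an inactive feature might be imitated by pieces of several active ones. Step 3 below rules this out.

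We keep the parameters of Section 2, the maps of Lemma 5, and the invariant (4).

**A code for names.** We use the expander codes of Sipser and Spielman (1996).

**Lemma 11.** *There is an injective linear map $c:\mathbb F_2^n\to\mathbb F_2^D$ and a constant-depth ReLU network of size $\lesssim n$ that recovers $j$ from any binary word within distance $\tau D$ of $c(j)$. On other binary words it returns some element of $\mathbb F_2^n$.*

*Proof.* Let $\xi=\tau^{1/3}$. Choose $E=\lceil2\xi^{-1}\log D\rceil$ random maps from $[D]$ to a set of size $Q=\lceil2e^2\tau D/\xi\rceil$. On a set of size $x\le2\tau D$, expose the images one at a time. Each repeats an earlier image of the same map with conditional probability at most $\xi/e^2$. So more than $\xi xE$ repeats occur with probability at most $e^{-\xi xE}\le D^{-2x}$. By a union bound, some choice is $(2\tau D,\xi)$-lossless.

Require even parity on every fiber of every map. This gives $EQ\le D/2$ checks, so the code has dimension at least $n$. Let $c$ embed $\mathbb F_2^n$ in it.

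To decode, flip in parallel every bit with more than half of its checks violated. Let $S$ and $S'$ be the error sets before and after, with $0<|S|\le\tau D$. Under at least half the maps, each element of $S'$ collides with an element of $S$ other than itself. Choose $S''\subseteq S'$ of size $\min(|S'|,|S|)$. Losslessness bounds the number of colliding element–map pairs within $S\cup S''$ by $2\xi E\cdot2|S|$. Hence $|S''|\le8\xi|S|<|S|$, and so $|S'|\le8\xi|S|$.

After $O(1)$ iterations no errors remain. Now apply a linear left inverse of $c$. Each iteration uses $O(D)$ parities and comparisons. ∎

**The linear representation.** Identify the tables with $\{0,\dots,H-1\}^g$, where $g=O(1)$. Two tables are *adjacent* if they differ in at most one digit. The *label* of $j$ in table $u$ consists of the bit $c(j)_u$ and the addresses $h_{u'}(j)$ for all $u'$ adjacent to $u$. It has $\lesssim1$ bits.

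For a bucket $\beta$ of table $u$, let
$$(Az)_\beta=\sum_{j\in\beta}z_j\cdot\big(1,\ \text{the label of $j$ in $u$, written in signs}\big).$$
The dimension is $\lesssim Dq\lesssim P$.

**Integer operations.** The first layers round $Az$ down to a multiple of $\gamma$. After a shift and rescaling, this is digit extraction with threshold neurons in place of the ramps, and it works on all real values. Threshold neurons are used nowhere else. For binary inputs there is nothing to round.

From here on, every quantity is an integer of magnitude $P^{O(1)}$ after scaling. Comparisons are exact. So are the operations of Lemma 6, because digit extraction removes their errors. In round $t$ the network holds a vector $y$ with entries in $\gamma\mathbb Z$ and $\|y-Ar^t\|_\infty<\gamma$. In particular, $y_\beta=0$ whenever $r^t_\beta=0$.

We can also perform $N$ *lookups* in a computed array of length $N$, with $\lesssim N$ neurons. Make one record for each array position, holding the difference from the preceding entry. Make one record for each request, holding difference zero and the request's number. Pack the records into integers and sort them by position, with array records first among ties. Prefix sums of the differences, which are linear, answer the requests. A second sort returns the answers to their original order.

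**Dominant features.** Fix $t<T$, and write $r=r^t$ and $\rho=\tau^tk>\epsilon/4$. Note that $K\gamma\log P=O(\delta\rho)$. For a $K$-sparse vector $x$, let $\nu_u(x)$ be the sum of $\nu_\beta(x)$ over the buckets of table $u$.

Call $j$ *$x$-dominant in $u$* if $|x_j|$ exceeds the total magnitude of the rest of its bucket by at least $\gamma$. A bucket has at most one dominant feature, and
$$\sum_{j\text{ not }x\text{-dominant in }u}|x_j|\le2\nu_u(x)+K\gamma.\tag{7}$$
Each bucket reads off a label by comparing the signs of its coordinates with the sign of $y_{\beta,0}$. If the bucket has an $r$-dominant feature, the result is that feature's label.

**Step 1: choosing a root table.** The *path* from table $o$ to table $u$ replaces the digits of $o$ by those of $u$ in order. It has $g+1$ positions. Let $\pi_o$ be the distribution of the table at a random position on the path to a random $u$. The average of $\pi_o$ over $o$ is uniform.

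Let $J=\lceil\log_2(k/\gamma)\rceil$ and define
$$\psi(x)=\sum_{e=0}^J\min(|x|,2^e\gamma),\qquad\Phi_u=\sum_{\beta\text{ in table }u}\psi(y_{\beta,0}).$$
The network finds, by sorting, a table $o$ that maximizes $\mathbb E_{u\sim\pi_o}\Phi_u$. We claim that
$$\mathbb E_{u\sim\pi_o}\nu_u(r)=O(\delta\rho\log P).\tag{8}$$

Consider the deficit $\sum_{j\in\beta}\psi(r_j)-\psi(\sum_{j\in\beta}r_j)$ of a bucket. Since $\psi$ is $(J+1)$-Lipschitz, the deficit is at most $2(J+1)\nu_\beta(r)$. Each level $e$ contributes a non-negative amount to it. If $\|r_\beta\|_\infty\ge\gamma$, the level with $\|r_\beta\|_\infty/2<2^e\gamma\le\|r_\beta\|_\infty$ contributes at least $\nu_\beta(r)/2$. The other buckets of the table have total magnitude at most $K\gamma$. Allowing for rounding, and writing $\Phi=\sum_j\psi(r_j)$, we get
$$\tfrac12\nu_u(r)-O(\delta\rho)\le\Phi-\Phi_u\le2(J+1)\nu_u(r)+O(\delta\rho).$$
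By the choice of $o$, the mean of $\Phi-\Phi_u$ under $\pi_o$ is at most its uniform mean. By (2), the uniform mean is $O(\delta\rho\log P)$. This proves (8).

**Step 2: assembling names.** For each bucket $\beta$ of table $o$ and each table $u$, follow the addresses in the labels along the path from $o$ to $u$, and read the code bit at the end. Decode the resulting $D$-bit word to a name $j_\beta$. Set $v_\beta=\operatorname{clip}(y_{\beta,0},2^t)$ if $j_\beta\in\beta$, and $v_\beta=0$ otherwise. Let
$$x=\sum_{\beta\text{ in table }o}v_\beta e_{j_\beta}.$$
The non-zero terms have distinct names, and there are at most $2^tk$ of them.

Call $j$ *found* if, for all but a $\tau$ fraction of tables $u$, it is $r$-dominant along the whole path from $o$ to $u$. A found feature is dominant in $o$, and Lemma 11 recovers its name. By (7), (8) and Markov's inequality, the features that are not found have total magnitude $O(\delta\rho\log P/\tau)$.

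In each bucket of $o$ with $r_\beta\ne0$, the error $\|r_\beta-v_\beta e_{j_\beta}\|_1$ is at most $\gamma$ plus twice the magnitude of the bucket's features that are not found. Therefore
$$\|r-x\|_1=O(\delta\rho\log P/\tau).\tag{9}$$

**Step 3: storing the features.** Let $\epsilon'=\epsilon2^{-T}/10$. Fix a graph $X$ of bounded degree on the tables in which any two disjoint sets of size at least $\epsilon'D$ are joined by an edge. The union of $O(1/\epsilon'^2)$ random permutations works, since each misses a given pair of sets with probability at most $e^{-\epsilon'^2D}$.

Call $j$ *clear in $u$* if it is $x$-dominant in $u$ and in every $X$-neighbor of $u$. Obtain $w^t$ from $x$ by discarding the features that are clear in fewer than $(1-\tau)D$ tables. Set $r^{t+1}=r-w^t$, and subtract $Aw^t$ from $y$.

By (9), $\|x\|_1\le2\rho$. By (2), (7) and the degree bound, the discarded magnitude is $O(\delta\rho/\tau)$. Since $\delta=\tau^3$, it follows that $\|r^{t+1}\|_1=O(\tau^2\rho\log P)\le\tau\rho$. The other parts of (4) hold because $w^t$ is $2^tk$-sparse and $\|w^t\|_\infty\le2^t$.

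Let $\zeta_u(j)$ list the addresses of $j$ in the $X$-neighbors of $u$. Choose fingerprints $\chi$ for these strings as in (3), with $\epsilon'$ in place of $\mu$. Their length is $F=O(\log P)$. For each retained $j$ and each table $u$ in which it is clear, put $w^t_j\chi(\zeta_u(j))$ in the bucket of $j$. Put zero in all other buckets, and call the result $f^t$. Each bucket receives at most one feature.

The output is $f=\sum_{t<T}f^t$, and the probes are
$$\langle b_i,f\rangle=\frac1{DF}\sum_u\big\langle\chi(\zeta_u(i)),\,f_{(u,h_u(i))}\big\rangle .$$

**No feature is imitated.** Fix $i$ and $t$. Let $M_j$ be the set of tables $u$ in which $j$ is stored, $h_u(j)=h_u(i)$, and $\zeta_u(j)=\zeta_u(i)$. These sets are disjoint, and
$$\Big|\langle b_i,f^t\rangle-\sum_jw^t_j\frac{|M_j|}D\Big|\le\epsilon'2^t .$$
If $w^t_i\ne0$, then $|M_i|\ge(1-\tau)D$. For $j\ne i$, losslessness on $\{i,j\}$ gives $|M_j|\le2\delta D\le\epsilon'D$.

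No edge of $X$ joins two different sets $M_j$ and $M_{j'}$. Indeed, if $u\in M_j$ and $u'\in M_{j'}$ are neighbors, then $h_{u'}(j)=h_{u'}(i)=h_{u'}(j')$. Both features are $x$-dominant in $u'$, so $j=j'$.

If $\sum_{j\ne i}|M_j|\ge3\epsilon'D$, we could split these sets into two groups, each of total size at least $\epsilon'D$. No edge would join the groups, contrary to the choice of $X$. Hence $|\langle b_i,f^t\rangle-w^t_i|\le(4\epsilon'+\tau)2^t$. Summing over rounds gives
$$|\langle b_i,f\rangle-z_i|\le\|r^T\|_1+5\epsilon'2^T<\epsilon .$$

**Counting neurons.** Step 1 uses $\lesssim Dq$ neurons. Step 2 makes $O(1)$ batches of at most $Dq$ lookups in arrays of length $\lesssim Dq$, and runs $q$ copies of Lemma 11. All addresses, labels and fingerprints of one name consist of $\lesssim D$ parities. Dominance is tested by routing the values $|v_\beta|$ into every table and looking up the totals. Computing $f^t$ and $Aw^t$ takes $\lesssim Dq$ further routed values.

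The network therefore has constant depth, weights $P^{O(1)}$, and size $\lesssim Dq\lesssim P$. Taking $p$ large proves Theorem 2. ∎

## 5 Products of features

Hänni et al. (2024) ask for networks from which the conjunction of every pair of features can be read linearly. Our representations extend to products of any fixed number of features.

**Corollary 12.** *Fix $\kappa\ge1$ and $\eta>0$. A constant-depth network of $O((k\log m)^{\kappa+\eta})$ ReLU and threshold neurons makes every product $z_{i_1}\cdots z_{i_\kappa}$ linearly accessible to error $\epsilon$ on all inputs. With ReLU neurons alone, $O(k^{\kappa+\eta}\log^{6\kappa}m)$ suffice. Any representation with this property has dimension at least $(1-\epsilon^2)\binom k\kappa-1$.*

*Proof.* Apply Theorem 2 or Theorem 1 with $\eta/\kappa$ and an error $\epsilon_0$ satisfying $(1+\epsilon_0)^\kappa-1<\epsilon/2$. In both constructions, $\|f(z)\|_\infty\le2^T=O(1)$ and the probe vectors $b_i$ have $\ell_1$ norm $1$. By universal approximation on a fixed cube, one more layer computes each coordinate of $f(z)^{\otimes\kappa}$ to error $\epsilon/2$ with $O(1)$ ReLU neurons. The probe $b_{i_1}\otimes\dots\otimes b_{i_\kappa}$ has $\ell_1$ norm $1$, so its total error is below $\epsilon$.

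For the lower bound, let $z$ be uniform on $\{\pm1\}^k\times\{0\}^{m-k}$. The $\binom k\kappa$ products of distinct active coordinates are orthonormal in $L^2$. Each is within $\epsilon$ of the span of the activations and the constant function. Summing the squared norms of their projections onto that span gives $d+1\ge(1-\epsilon^2)\binom k\kappa$. ∎

## 6 Discussion

When all neurons are counted, worst-case linear accessibility costs about $k^2\log m$ in one layer and $(k\log m)^{1+\eta}$ in constantly many. Narrow layers can therefore cooperate to prepare exponentially many features for linear probes, although no layer has room to examine those features one at a time.

Several questions remain. Our depth is a large constant, and we do not know the smallest depth at which a subquadratic number of neurons suffices. For real-valued features, we obtain the nearly optimal dependence on $\log m$ only by using threshold neurons. We also do not know whether the scale assumption in Theorem 3 can be removed. Finally, our networks and feature directions are designed by hand. Whether training finds comparable corrections is an empirical question. One test is whether removing the non-linear part of an activation vector harms linear probes most on inputs with many interfering features.
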